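# The Price of a Universal Sketch for Network-Wide Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketches that compare the traffic at different routers are usually coordinated: every router uses the same permutation or random projection. One set of $\ell$ sketches then serves queries chosen after the traffic is gone. We ask how much accuracy this generality costs. A query is a weighted sum of a flow statistic over the pairwise, or $r$-way, intersections of the $\ell$ streams, and a flow may cross any set of routers. The *price* of a scheme is the largest factor by which its worst-case mean squared error exceeds that of the best scheme of equal size built for the query.

In this paper we determine the price for constant $r$, when each router sends $k\ge C(\ell+\log n)$ bits and there are $n\ge Ck\ell$ flow labels. Every fully coordinated scheme has price $\Omega(\ell)$ on pairwise queries. We give a linear sketch that coordinates random teams of routers at logarithmically many scales. If the flow statistic is fixed in advance, its price over all pairwise weightings is $O(\log\ell)$, and we prove that this is optimal. If the statistic is also chosen later, every scheme has price $\Omega(\ell^{1-1/r})$. A variant of Conditional Random Sampling matches this bound up to the $O(\log n)$ bits in a flow record.

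## 1 Introduction

A network operator rarely knows in advance which questions will be asked about its traffic. It therefore wants one small summary per router from which many statistics can be recovered later. Zhao, Hua, Lall, Li, Wang and Xu [1] proposed Conditional Random Sampling (CRS) [2] for this purpose, and proved it unbiased for every linear summary statistic of the streams. They also pointed out a possible tradeoff: a universal sketch may be less accurate than a sketch of the same size designed for one query. This paper quantifies that tradeoff.

CRS, bottom-$k$ sampling and random projections all use the same randomness at every node. This makes any two sketches comparable, but it also makes routers with similar traffic store the same information. A designer who knows the query and the routing can divide the work among them. A universal sketch knows neither.

We show that for pairwise queries it can still divide the work almost perfectly. Suppose node $u$ holds a vector $a_u$ of norm at most one, let $G$ be the Gram matrix, and consider the query $\sum_{u,v}W_{uv}\langle a_u,a_v\rangle$. A common Gaussian projection with $k$ counters has variance $2\operatorname{tr}(WGWG)/k$. Our *team sketch* is built without knowledge of $W$ or $G$. For $k\ge C(\operatorname{rank}G+\log\ell)$, outside an exponentially unlikely event, its variance is
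$$O\!\left(\frac{\log \ell}{k}\right)\operatorname{tr}\!\big(WGW\,G(I+G)^{-1}\big).$$
In effect, the eigenvalues of one copy of $G$ are capped at one. The gain can be of order $\ell/\log\ell$, even for a single inner product.

We complement the sketch with lower bounds that allow arbitrary message functions. The results are summarized below for constant $r$, $\ell\ge\max(4,r)$, $k\ge C(\ell+\log n)$ bits per node and $n\ge C_rk\ell$.

| Queries | Schemes | Price |
|---|---|---|
| Pairwise, statistic fixed | same sketch at every node | $\Omega(\ell)$ |
| Pairwise, flow counts | any data-independent sampling | $\Omega(\sqrt\ell)$ |
| Pairwise, statistic fixed | best possible | $\Theta(\log\ell)$ |
| $r$-way, statistic chosen later | best possible | $\Omega(\ell^{1-1/r})$ and $O(\ell^{1-1/r}\log n)$ |
| $r$-way with $r\ge3$, flow counts | any | $\Omega(\ell^{1-1/(r-1)})$ |

Thus postponing the choice of pairs is cheap, while also postponing the choice of statistic has a polynomial cost.

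Section 2 defines the model. Section 3 describes and analyzes the sketches, and Section 4 proves the lower bounds. Section 5 reviews earlier work, and Section 6 concludes.

## 2 Problem Statement

There are $\ell\ge2$ nodes and $n$ flow labels. Flow $j$ has a size $s_j\in[n]$ and a route $\chi_j\in\{0,1\}^\ell$, which marks the nodes that see it. Routes are arbitrary, so monitors may sit inside the network as well as at its edge. The stream at node $u$ has frequency vector $x_u=(s_j\chi_{ju})_{j\le n}$.

For $r\ge 2$, an *$r$-way query* consists of a statistic $g:[n]\to[-1,1]$, scaled so that $\max|g|=1$, and a nonzero polynomial $P(\chi)=\sum_{|S|=r}P_S\prod_{u\in S}\chi_u$. Its answer is
$$\theta=\sum_j g(s_j)P(\chi_j).$$
Typical queries are the following.

1. $P=\chi_u\chi_v$ gives one origin-destination (OD) measurement. Taking $g$ proportional to $1$, $s$, $s^2$ or $s\ln s$ gives the flow count, volume, second moment or entropy norm.
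2. $P=(\sum_{u\in S}\chi_u)(\sum_{v\in S'}\chi_v)$, for disjoint $S$ and $S'$, adds these measurements over two regions.
3. A sum of monomials of degree $r$ measures the traffic along a collection of paths.

In a *$k$-bit scheme*, the nodes and a collector share a random seed of unlimited length. Node $u$ sends a $k$-bit message $M_u=f_u(x_u,\text{seed})$. The collector then receives the query and outputs $\hat\theta$. The scheme is *fully coordinated* if all the $f_u$ are the same function.

Let $\operatorname{err}(g,P)$ be the maximum of $\mathrm E(\hat\theta-\theta)^2$ over all traffic. Let $\operatorname{opt}_k(g,P)$ be its infimum over all $k$-bit schemes, including those designed for this one query. The *price* of a scheme on a class of queries is the supremum of $\operatorname{err}/\operatorname{opt}_k$ over the class.

We write $c,C$ for positive absolute constants and $c_r,C_r$ for constants depending on $r$. Our bounds are expressed through
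$$D=D(P)=\max_{q\in[0,1]^\ell}\|\nabla P(q)\|^2 .$$
Put $o=(\frac12,\dots,\frac12)$, and write $\partial_A=\prod_{u\in A}\partial_u$.

**Lemma 1.** *For every $q\in[0,1]^\ell$ we have (a) $P(q)^2\le\ell D$ and (b) $\sum_{A\ne\emptyset}(\partial_AP(q))^2\le C_rD$. Moreover, (c) some $d\in[-\frac14,\frac14]^\ell$ satisfies $\|\nabla P(o+d)-\nabla P(o)\|^2\ge c_rD$.*

*Proof.* Part (a) follows from $rP(q)=\langle q,\nabla P(q)\rangle$.

Consider a vector-valued polynomial of degree at most $r$. By Lagrange interpolation on lines through $o$, its largest norm on $[-1,2]^\ell$ is at most $C_r$ times its largest norm on $[\frac14,\frac34]^\ell$. For (b), apply this to $\nabla P$ and note that, for uniform signs $\sigma$,
$$\mathrm E\|\nabla P(q+\sigma)\|^2=\sum_A|A|\,(\partial_AP(q))^2 .$$
For (c), apply it to $F=\nabla P-\nabla P(o)$. Since $\nabla P(0)=0$, we have $\nabla P(q)=F(q)-F(0)$, so $\|F\|\ge\sqrt D/2$ somewhere on $[0,1]^\ell$. ∎

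## 3 Team Sketches

### 3.1 The Team Sketch Algorithm

Let node $u$ hold $a_u\in\mathbb R^n$ with $\|a_u\|\le1$, and put $G_{uv}=\langle a_u,a_v\rangle$. A *counter of level $t$* splits the nodes at random into $t$ teams and gives each team its own random projection. Each node stores one number for that counter.

**Algorithm 1** Team Sketch at node $u$, with $k$ counters

```
L := 1 + ceil(log2 ℓ)
create floor(k/2) pilot counters of level 1
create floor(k/(2L)) main counters of each level t = 1, 2, 4, ..., 2^(L-1)
for each counter, of level t, draw independently from the shared seed
    a uniformly random map team : [ℓ] -> [t]
    standard Gaussian vectors ω_1, ..., ω_t in R^n
for each update that adds δ to coordinate j of a_u do
    for each counter do  y_u := y_u + δ · ω_team(u)[j]
```

To see why several levels help, consider two groups of $\lambda$ nodes, where the nodes in each group carry the same vector. With one team, the counters within a group are copies of each other. With about $\lambda$ teams, the groups measure about $\lambda$ different projections and share a constant fraction of them. With many more teams, they rarely share any. In general, the right level for a pair of eigenvectors of $G$ is the smaller of the two eigenvalues. The collector learns this from the pilot counters.

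For a symmetric matrix $Q$ and a counter $y\in\mathbb R^\ell$ of level $t$, define
$$Z(Q)=\sum_uQ_{uu}y_u^2+t\sum_{u\ne v}Q_{uv}\,1_{\{\mathrm{team}(u)=\mathrm{team}(v)\}}\,y_uy_v .$$

**Algorithm 2** Team Estimate

```
INPUT: the ℓ sketches and a symmetric matrix W
H := average of y y^T over the pilot counters
compute orthonormal eigenvectors e_μ of H, with eigenvalues λ_μ
for each ordered pair (μ,ν) do
    w_μν := e_μ^T W e_ν
    t(μ,ν) := largest level that is at most max(1, min(λ_μ, λ_ν))
for each level t do
    W_t := sum of w_μν e_μ e_ν^T over the pairs with t(μ,ν) = t
    est_t := average of Z(W_t) over the main counters of level t
OUTPUT the sum of est_t over all levels
```

### 3.2 Implementation Details

The sketch is linear, so it supports deletions and merging over time. An update touches every counter. We assume ideal shared randomness.

Since $\langle x_u,x_v\rangle$ is the second moment of the OD traffic, that statistic can be sketched directly from packets. For another statistic $g\ge0$, a flow contributes $\sqrt{g(s_j)}$. This can be done in one pass over completed flow records, but we do not claim a small-memory implementation on raw packets.

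Unequal traffic volumes need no change at the nodes. If the collector knows bounds $\|x_u\|^2\le N_u$, it rescales the counters and $W$. The last expression in Theorem 1 below then becomes
$$\frac{C\log\ell}{k}\sum_uN_u\Big\|\sum_vW_{uv}x_v\Big\|^2 .$$

The gain over a common projection comes from flows that cross many monitors. If every flow meets only two, then $G\preceq2I$ and the theorem offers no improvement.

### 3.3 Unbiasedness and Variance

**Theorem 1.** *Let $\|a_u\|\le 1$ for all $u$, let $\Phi=G(I+G)^{-1}$, and let $k\ge C(\operatorname{rank}G+\log\ell)$. Conditioned on the pilot counters, Algorithm 2 is an unbiased estimator of $\operatorname{tr}(WG)$. With probability at least $1-2e^{-ck}$ over the pilot, its conditional variance for every symmetric $W$ is at most*
$$\frac{C\log\ell}{k}\operatorname{tr}(WGW\Phi)\ \le\ \frac{C\log\ell}{k}\sum_u\Big\|\sum_vW_{uv}a_v\Big\|^2 .$$
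*The same holds if, in some fixed set of coordinates, the vectors $\omega_i$ have entries uniform on $[-\sqrt3,\sqrt3]$.*

We repeatedly use that $\operatorname{tr}(QAQB)$ is monotone in each of the positive semidefinite matrices $A$ and $B$. We also use the variables $\eta_{ui}=t\,1_{\{\mathrm{team}(u)=i\}}-1$. The vectors $\eta_u\in\mathbb R^t$ are independent, and
$$\mathrm E\,\eta_u=0,\qquad \mathrm E\,\eta_u\eta_u^T=tI-\mathbf 1\mathbf 1^T\preceq tI. \tag{1}$$

**Lemma 2.** *For a counter of level $t$, $\mathrm E Z(Q)=\operatorname{tr}(QG)$ and*
$$\operatorname{Var}Z(Q)\le\frac{12}{t}\operatorname{tr}\big(Q(G+tI)Q(G+tI)\big).$$
*For $t=1$ the variance is also at most $2\operatorname{tr}(QGQG)$.*

*Proof.* Let $z_{iu}=\langle\omega_i,a_u\rangle$. The entries of $\omega_i$ are independent, with mean zero, variance one and fourth moment at most three. Hence
$$\operatorname{Var}(z_i^TQz_i)\le2\operatorname{tr}(QGQG),\qquad \mathrm E\langle\omega_i,a\rangle^2\langle\omega_i,a'\rangle^2\le3\|a\|^2\|a'\|^2 .$$
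Substituting $1_{\{\mathrm{team}(u)=i\}}=(1+\eta_{ui})/t$ gives
$$Z(Q)=\frac1t\sum_iz_i^TQz_i+\frac1t\sum_{u,i}\eta_{ui}z_{iu}\big(2(Qz_i)_u-Q_{uu}z_{iu}\big)+\frac2t\sum_{u<v}Q_{uv}\sum_i\eta_{ui}\eta_{vi}z_{iu}z_{iv}.$$
The first term has mean $\operatorname{tr}(QG)$ and variance at most $2\operatorname{tr}(QGQG)/t$. For $t=1$ the other terms vanish.

Given the $z_i$, the contributions of the different nodes $u$ and pairs $u<v$ have mean zero and are uncorrelated. By (1), the second term has second moment at most
$$3\sum_u\Big\|2\sum_vQ_{uv}a_v-Q_{uu}a_u\Big\|^2\le24\operatorname{tr}(QGQ)+6\sum_uQ_{uu}^2 .$$
The third has second moment at most
$$4\sum_{u<v}Q_{uv}^2\sum_i\mathrm E z_{iu}^2z_{iv}^2\le6t\sum_{u\ne v}Q_{uv}^2 .$$
Adding the three bounds proves the lemma. ∎

*Proof of Theorem 1.* The main counters are independent of the pilot, and $\sum_tW_t=W$. Unbiasedness follows from Lemma 2.

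The projection of $\omega_i$ onto the span of the $a_u$ is an isotropic subgaussian vector of dimension $\operatorname{rank}G$. For $k\ge C\operatorname{rank}G$, the sample covariance of $\lfloor k/2\rfloor$ copies has all eigenvalues in $[\frac12,\frac32]$ with probability at least $1-2e^{-ck}$ [3, Theorem 4.6.1]. On this event,
$$\tfrac12G\preceq H\preceq\tfrac32G .$$

Fix a pair $(\mu,\nu)$ with eigenvalues $\lambda^-\le\lambda^+$ and level $t$. All eigenvalues of $H$ are at most $3\ell/2$, so $\lambda^-<2t$. Put $\varphi(\lambda)=\lambda/(1+\lambda)$. Replace $G$ by $2H$ in Lemma 2 and expand in the eigenbasis of $H$. The coefficient of $w_{\mu\nu}^2$ is bounded as follows.

- If $t=1$, it is $8\lambda^+\lambda^-\le24\lambda^+\varphi(\lambda^-)$.
- If $t\ge2$, then $t\le\lambda^-$, and it is $\frac{12}t(2\lambda^++t)(2\lambda^-+t)\le216\lambda^+\le324\lambda^+\varphi(\lambda^-)$.

Each level averages at least $k/(4L)$ independent counters. The variance is therefore at most
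$$\frac{CL}k\sum_{\mu,\nu}w_{\mu\nu}^2\lambda_\mu\varphi(\lambda_\nu)=\frac{CL}{k}\operatorname{tr}\big(WHW\varphi(H)\big).$$
The map $\varphi(H)=I-(I+H)^{-1}$ is monotone, so $\varphi(H)\preceq\varphi(\frac32G)\preceq\frac32\Phi$. This gives the first bound. The second follows from $\Phi\preceq I$. ∎

**Corollary 1.** *Under the hypotheses and on the event of Theorem 1, each $\langle a_u,a_v\rangle$ is estimated with variance at most $C(\Phi_{uu}+\Phi_{vv})\log\ell/k$. Here $\sum_u\Phi_{uu}\le\operatorname{rank}G$, and $\Phi_{uu}\le1/h$ if $h$ nodes hold the vector $a_u$.*

*Proof.* For the symmetric matrix $W$ that selects this entry,
$$4\operatorname{tr}(WGW\Phi)=G_{uu}\Phi_{vv}+G_{vv}\Phi_{uu}+2G_{uv}\Phi_{uv}\le2(\Phi_{uu}+\Phi_{vv}).$$
The matrix $\Phi\preceq I$ has the same rank as $G$. Finally,
$$\Phi_{uu}=a_u^T\Big(I+\sum_va_va_v^T\Big)^{-1}a_u\le a_u^T(I+ha_ua_u^T)^{-1}a_u\le1/h. \qquad ∎$$

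Thus nodes with redundant traffic pool their memory without knowing that the redundancy exists. We next show that a constant number of bits per counter suffices for the worst-case bound.

**Corollary 2.** *Fix $g$ and let $k\ge C\ell$. One $k$-bit scheme has $\operatorname{err}(g,P)\le Cn^2D(P)\log\ell/k$ for every pairwise $P$.*

*Proof.* By treating the positive and negative parts of $g$ separately, we may assume $0\le g\le1$. Put $a_u=(\sqrt{g(s_j)/n}\,\chi_{ju})_j$. Write $P(\chi)=\chi^TW\chi$, where $W$ is symmetric with zero diagonal. Then $\theta=n\operatorname{tr}(WG)$.

Use $\kappa=\lfloor k/5\rfloor$ counters. For each counter value $y$, the node sends $\lfloor y+\xi\rfloor$ in signed unary, where $\xi$ is a fresh shared uniform variable on $[0,1)$. This takes at most $3\kappa+\sum|y|$ bits. A node's counters are independent centered Gaussians of variance at most one, so its message exceeds $k$ bits with probability at most $e^{-c\kappa}$. In that case it sends an arbitrary message.

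The collector uses $\lfloor y+\xi\rfloor-\xi+\frac12$, which is $y$ plus independent uniform noise on $[-\frac12,\frac12]$. In distribution, these are the counters obtained by giving each $a_u$ a private extra coordinate of value $1/\sqrt{12}$, with uniform projection entries in the new coordinates. The Gram matrix becomes $G'=G+I/12$, and $\operatorname{tr}(WG')=\operatorname{tr}(WG)$. Theorem 1 applies after scaling by $\sqrt{12/13}$. By Lemma 1(b),
$$\operatorname{tr}(WG'W)=\frac1n\sum_jg(s_j)\|W\chi_j\|^2+\frac{\|W\|_F^2}{12}\le CD .$$

Finally, clip the estimate of $\theta$ to $\pm n\sqrt{\ell D}$. By Lemma 1(a), this cannot increase the error. A bad pilot or an overflow then contributes at most $4n^2\ell D(\ell+2)e^{-c\kappa}\le Cn^2D/k$. ∎

### 3.4 Teams for CRS

When $g$ is unknown, we keep flow records instead. *Team CRS* runs $b$ independent rounds in parallel. Each round splits the nodes uniformly at random into $t=\lceil\ell^{1/r}\rceil$ teams and gives each team its own hash function into $[0,1]$. Each node keeps exact records of its three flows of smallest hash, using the packet-level procedure of [1].

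For each team, the collector finds the third smallest hash $\tau$ in the union of the members' traffic, with $\tau=1$ if there are fewer than three flows. Every flow with hash below $\tau$ is recorded by all members that saw it. Let $\chi_j^{(i)}$ be $\chi_j$ with the entries outside team $i$ set to zero. The estimate of a round is
$$t^{r-1}\sum_{i=1}^t\frac1{\tau_i}\sum_{j:\ \mathrm{hash}_i(j)<\tau_i}g(s_j)P(\chi_j^{(i)}),$$
and the rounds are averaged.

**Theorem 2.** *Team CRS keeps at most $3b$ records per node. If at most $N$ flows are active, it is unbiased for every $r$-way query and has variance at most $C_r\ell^{1-1/r}N^2D(P)/b$.*

*Proof.* Given the teams, the weights $1_{\{\mathrm{hash}<\tau\}}/\tau$ of the flows in one union have mean one, are uncorrelated, and have variance at most $N$. This is the unit-weight case of priority sampling with two samples [4].

Put $Y_i(\chi)=t^{r-1}P(\chi^{(i)})$ and $p_A=\partial_AP(\chi)\prod_{u\in A}\chi_u$. Homogeneity and Taylor expansion give
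$$Y_i(\chi)=\frac1t\sum_Ap_A\prod_{u\in A}\eta_{ui}.$$
By (1), $\mathrm E\sum_iY_i=P(\chi)$, and
$$\sum_i\mathrm EY_i^2=\frac1t\sum_A(t-1)^{|A|}p_A^2,\qquad \operatorname{Var}\sum_iY_i=\frac1t\sum_{A\ne\emptyset}\big((t-1)^{|A|}+(t-1)(-1)^{|A|}\big)p_A^2 .$$
Both are at most $\sum_At^{|A|-1}p_A^2$. By Lemma 1, this is at most
$$V:=\ell D/t+C_rt^{r-1}D\le C_r'\ell^{1-1/r}D.$$

For one round, the expected variance given the teams is at most $N^2V$. The conditional mean is a sum of at most $N$ terms of variance at most $V$, so its variance is also at most $N^2V$. Averaging $b$ rounds completes the proof. ∎

## 4 Lower Bounds

We measure information in nats, so a $k$-bit message has entropy at most $k$. We use three standard facts.

- **(F1)** Let $(\sigma_j,\sigma'_j)$ be i.i.d. pairs of uniform signs with correlation $\rho$, and let $\sigma\to\sigma'\to M$ be a Markov chain. Then $I(\sigma;M)\le\rho^2I(\sigma';M)$ [5].
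- **(F2)** If $\sigma$ is a uniform sign and $m=\mathrm E[\sigma\mid Y]$, then $\frac12\mathrm Em^2\le I(\sigma;Y)\le\mathrm Em^2$.
- **(F3)** Suppose a regular family has Fisher information $J(\rho)$, and $\rho$ has the prior density $4\sin^2(2\pi\rho)$ on $[0,\frac12]$. Then every estimator of $\rho$ has mean squared error at least $1/(\mathrm EJ(\rho)+16\pi^2)$. This is the van Trees inequality [6].

The collector's *view* consists of the seed, the query and the messages.

**Lemma 3.** *Consider two distributions on queries and traffic whose views have KL divergence at most $1/8$. Suppose the two means of $\theta$ differ by $\Delta$ and both variances are at most $\Delta^2/64$. Then some query in their support has $\operatorname{err}\ge\Delta^2/40$.*

*Proof.* By Pinsker's inequality, the views have total variation distance at most $1/4$. So under one distribution, $\hat\theta$ is at least $\Delta/2$ from $\mathrm E\theta$ with probability at least $3/8$. Its root mean squared distance from $\theta$ is then at least $(\sqrt{3/32}-1/8)\Delta$. ∎

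**Lemma 4.** *If $P$ is a sum of $R$ distinct monomials with coefficient one, and each node occurs in at most $t\le k$ of them, then $\operatorname{opt}_k(g,P)\le2Rtn^2/k$.*

*Proof.* Give each monomial its own $\lfloor k/t\rfloor$ independent uniform labels. For each label $j$, one member $u$ sends a random sign with mean $g(s_j)\chi_{ju}$, and every other member $v$ sends $\chi_{jv}$. Multiplied by $n$, their product is unbiased for that monomial's contribution and has absolute value at most $n$. Average over labels and add over monomials. ∎

### 4.1 A Bound for Every Query

**Theorem 3.** *If $n\ge C_rk\ell$, every $r$-way query has $\operatorname{opt}_k(g,P)\ge c_rn^2D(P)/k$.*

*Remark.* For such $n$, the scheme of Corollary 2 therefore has price $O(\log\ell)$. A record takes $O(\log n)$ bits, so for $k\ge C\log n$, Team CRS has price $O_r(\ell^{1-1/r}\log n)$.

*Proof.* Give all flows one size at which $|g|=1$. By symmetry, assume $g=1$ there. Let $F=\nabla P-\nabla P(o)$, and take $d$ from Lemma 1(c). For $B\subseteq[\ell]$, let $q$ equal $o+2d$ on $B$ and $o$ elsewhere.

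Choose $B$ uniformly. Since $F_u$ is multilinear and does not depend on coordinate $u$, we have $\mathrm E[F_u(q)\mid u\notin B]=F_u(o+d)$. By Jensen's inequality, we can fix $B$ with
$$V:=\sum_{u\notin B}F_u(q)^2\ge\tfrac12\|F(o+d)\|^2\ge c_rD .$$

For $0\le\varepsilon\le\varepsilon_0=1/(6\sqrt k)$, put $\delta_u=\varepsilon F_u(q)/\sqrt V$ off $B$ and $\delta_u=0$ on $B$. Draw independent uniform signs $\sigma_j$. Given these, all route entries are independent. The mean of $\chi_j$ is $q+\delta$ if $\sigma_j=1$ and $o-\delta$ otherwise.

Then $\mathrm E\theta=\frac n2\big(P(q+\delta)+P(o-\delta)\big)$. This is a polynomial in $\varepsilon$ of degree at most $r$, with derivative $n\sqrt V/2$ at zero. By Markov's inequality for polynomial derivatives, some $\varepsilon\le\varepsilon_0$ moves it from its value at zero by
$$\Delta\ge n\varepsilon_0\sqrt V/(4r^2).$$

Fix the seed and reveal $\sigma$, which makes the messages independent. Those from $B$ have laws that do not depend on $\varepsilon$. For $u\notin B$, the signs $2\chi_{ju}-1$ have correlation $2\delta_u$ with $\sigma_j$. Averaged over $\sigma$ they are uniform, which is also their law given $\sigma$ when $\varepsilon=0$. By (F1), the divergence between the views at $\varepsilon$ and at $0$ is at most
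$$\sum_{u\notin B}I(\sigma;M_u)\le4k\sum_u\delta_u^2\le\tfrac18 .$$
Finally, $\operatorname{Var}\theta\le n\ell D$ by Lemma 1(a), and this is at most $\Delta^2/64$ for $n\ge C_rk\ell$. Lemma 3 applies. ∎

### 4.2 The Logarithm Is Necessary

**Theorem 4.** *Fix $g$, and let $k\ge\ell\ge4$ and $n\ge Ck\ell$. On pairwise queries with statistic $g$, every $k$-bit scheme has price at least $c\log\ell$. Every fully coordinated scheme has price at least $c\ell$.*

The proof rests on the following lemma, which says that different group sizes compete for the same $k$ bits.

**Lemma 5.** *Let $X$ be uniform on $\{\pm1\}^n$, and let $f_1,\dots,f_\ell$ be $k$-bit functions of $X$. Let $U_1,U_2,\dots$ be independent uniform nodes, independent of $X$, and put $A_i=(U_i,f_{U_i}(X))$. Let $\Gamma_t$ be the covariance matrix of $\mathrm E[X\mid A_1,\dots,A_t]$. Then*
$$\sum_{t=1,2,4,\dots}\frac{\operatorname{tr}(\Gamma_t^2)}t\le Ck .$$

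*Proof.* Below, $t$ and $m$ range over powers of two. A *block* is a collection of the $A_i$. Let $\Lambda(t,m)$ be the mutual information between disjoint blocks of lengths $t$ and $mt$. We first bound $\Lambda$ from above, and then bound $\operatorname{tr}(\Gamma_t^2)$ in terms of $\Lambda$.

The $A_i$ are i.i.d. given $X$. Hence $h(t)=I(X;A_1,\dots,A_t)$ is concave, $e(t)=h(t)/t$ is nonincreasing with values in $[0,k]$, and
$$\Lambda(t,m)=h(t)+h(mt)-h((m+1)t).$$
Concavity gives $h((m+1)t)-h(mt)\ge(h(2mt)-h(mt))/m$. Therefore
$$\Lambda(t,m)/t\le\big(e(t)-e(2mt)\big)+\big(e(mt)-e(2mt)\big).$$
Telescoping yields
$$\sum_t\Lambda(t,m)/t\le k(2+\log_2m). \tag{2}$$

Next let $A,B$ be blocks and put $\hat X=\mathrm E[X\mid A]$. By Jensen's inequality, $\mathrm Ee^{\langle v,\hat X\rangle}\le e^{\|v\|^2/2}$ for every $v$. For each value of $B$, apply the variational formula for KL divergence with $v=\mathrm E[\hat X\mid B]$. Together with Cauchy–Schwarz, this gives, for every nonzero vector-valued function $b$ of $B$,
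$$I(A;B)\ge\tfrac12\mathrm E\big\|\mathrm E[\hat X\mid B]\big\|^2\ge\frac{(\mathrm E\langle\hat X,b\rangle)^2}{2\,\mathrm E\|b\|^2}. \tag{3}$$

Fix $t$ and $m$. Let $\Pi$ project onto the eigenvectors of $\Gamma_t$ with eigenvalues in $(\frac1{2m},\frac1m]$, and suppose its rank $K$ is positive. For a block $A$ of length $\tau$, define
$$a(A)=\Pi\,\mathrm E[X\mid A],\qquad\alpha_\tau=\mathrm E\|a(A)\|^2,\qquad\beta_\tau=\mathrm E\big\|\mathrm E[a(A)\mid X]\big\|^2 .$$
Two disjoint blocks of length $\tau$ satisfy $\mathrm E\langle a(A),a(A')\rangle=\beta_\tau$. Also,
$$\alpha_\tau=\mathrm E\langle a(A),\Pi X\rangle\le\sqrt{K\beta_\tau}. \tag{4}$$
Since $K/(2m)\le\alpha_t\le K/m$, we get $\beta:=\beta_t\ge K/(4m^2)$ and $\alpha_t/m\le4\beta$.

Split a block $B$ of length $mt$ into $m$ blocks of length $t$, and let $b$ be the average of their vectors $a(\cdot)$. Then $\mathrm E\|b\|^2\le\beta+\alpha_t/m\le5\beta$. Applying (3) to $B$ and one further block of length $t$ gives
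$$\Lambda(t,m)\ge\beta/10 .$$
On the other hand,
$$\alpha_t=\mathrm E\langle X,b\rangle=\mathrm E\langle a(B),b\rangle\le\sqrt{5\beta\alpha_{mt}},$$
so $\alpha_{mt}\ge K^2/(20m^2\beta)$. Applying (3) to two blocks of length $mt$, and then (4), gives
$$\Lambda(mt,1)\ge\frac{\beta_{mt}^2}{2\alpha_{mt}}\ge\frac{\alpha_{mt}^3}{2K^2}\ge\frac{cK^4}{m^6\beta^3}.$$
Eliminating $\beta$, we have $\Lambda(t,m)^3\Lambda(mt,1)\ge cK^4/m^6$. Hence
$$\frac K{m^2}\le Cm^{-1/4}\Big(\Lambda(t,m)^3\,\frac{\Lambda(mt,1)}m\Big)^{1/4}\le Cm^{-1/4}\Big(\Lambda(t,m)+\frac{\Lambda(mt,1)}m\Big).$$

Because $\Gamma_t\preceq I$, the trace of $\Gamma_t^2$ is at most the sum of the left side over $m$. Divide by $t$, sum over $t$, and use (2). The total is at most $Ck\sum_mm^{-1/4}(4+\log_2m)=O(k)$. ∎

*Proof of Theorem 4.* Again assume that all flows have one size, at which $g=1$. For a power of two $t\le\sqrt\ell/2$, choose disjoint $t$-sets $S,S'$ uniformly at random, and let $P=(\sum_S\chi_u)(\sum_{S'}\chi_v)$. By Lemma 4, $\operatorname{opt}_k\le2t^3n^2/k$.

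Let $(X_j,Y_j)$ be i.i.d. pairs of uniform signs with correlation $\rho\in[0,\frac12]$. All nodes in $S$ see the flows with $X_j=1$, all nodes in $S'$ see those with $Y_j=1$, and the others see nothing. Then $\mathrm E\theta=nt^2(1+\rho)/4$ and $\operatorname{Var}\theta\le nt^4$. Let $J_t(\rho)$ be the Fisher information of the view. Given the seed and the query, the view has a finite support that does not depend on $\rho$, and its probabilities are polynomials in $\rho$. The family is therefore regular.

To bound $J_t(\rho)$, put each label in a set $E$ independently with probability $\rho$. Set $X_j=Y_j$ on $E$, and give the remaining pairs correlation $\delta$. The overall correlation is $\rho+(1-\rho)\delta$. Revealing $E$ and $X_E$ can only increase the Fisher information about $\delta$.

Condition on $E$, $X_E$ and the seed, and let $X,Y$ now denote the remaining coordinates. At $\delta=0$ they are independent and uniform, and the score is $\langle X,Y\rangle$. The score of the messages is thus
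$$\big\langle\mathrm E[X\mid M_S],\ \mathrm E[Y\mid M_{S'}]\big\rangle .$$
Its second moment is $\operatorname{tr}(\Gamma_S\Gamma_{S'})\ge0$, where $\Gamma_S$ and $\Gamma_{S'}$ are the covariance matrices of these two vectors.

A sequence of $2t$ independent uniform nodes has no repetition with probability at least $1/2$. So the average of $\operatorname{tr}(\Gamma_S\Gamma_{S'})$ over $S,S'$ is at most $2\operatorname{tr}(\Gamma_t^2)$, where $\Gamma_t$ is defined as in Lemma 5 for the conditioned message functions. Since $(1-\rho)^{-2}\le4$, we obtain $J_t(\rho)\le8\,\mathrm E\operatorname{tr}(\Gamma_t^2)$. The law of $E$, $X_E$ and the seed does not depend on $t$, so Lemma 5 gives
$$\sum_tJ_t(\rho)/t\le Ck .$$

Average over the prior in (F3). There are at least $c\log\ell$ values of $t$, so one has $\mathrm EJ_t\le Ckt/\log\ell$. For this $t$, every estimator of $\rho$ has mean squared error at least $c\log\ell/(kt)$. When $n\ge Ck\ell$, the standard deviation of $\theta$ given $\rho$ is at most half the resulting root mean squared error for $nt^2(1+\rho)/4$. Hence some query has $\operatorname{err}\ge ct^3n^2\log\ell/k$, proving the first claim.

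For the second claim, take $t=\lfloor\ell/2\rfloor$ and traffic that is identical within $S$, identical within $S'$, and empty elsewhere. A fully coordinated scheme then delivers only two informative messages. The answer $\theta$ is $t^2$ times a two-node statistic, so Theorem 3 for two nodes gives $\operatorname{err}\ge ct^4n^2/k$. Compare this with Lemma 4. ∎

### 4.3 Choosing the Statistic Later

Call a scheme a *sampling scheme* if each node $u$ reports $\chi_{ju}$ for $k$ labels $j$ determined by the seed. The label sets of different nodes may be correlated in any way.

**Theorem 5.** *Let $\ell\ge r\ge2$ and $n\ge C_rk\ell$.*

*(a) Every $k$-bit scheme has price at least $c_r\ell^{1-1/r}$ on the class of all $r$-way queries.*

*(b) For sampling schemes, the same bound holds on $r$-way queries with $g\equiv1$.*

*(c) For $r\ge3$, every $k$-bit scheme has price at least $c_r\ell^{1-1/(r-1)}$ on $r$-way queries with $g\equiv1$.*

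*Proof.* (a) Choose $R=\lfloor\ell/r\rfloor$ disjoint ordered groups of $r$ nodes uniformly at random, and let $P$ be the sum of their monomials. By Lemma 4, $\operatorname{opt}_k\le2Rn^2/k$ for every $g$. Give flow $j$ size $j$, and generate the routes and the statistic as follows. All random choices are independent, and nodes outside the groups see nothing.

1. Draw uniform signs $\sigma_j$.
2. For each flow $j$ and group $S$, draw signs $(V_{ju})_{u\in S}$ uniformly subject to having product $\sigma_j$.
3. Let $T_{ju}$ equal $V_{ju}$ or $0$, each with probability $1/2$.
4. Let $X_{ju}=2\chi_{ju}-1$ equal $T_{ju}$ if this is nonzero, and a fresh uniform sign otherwise.
5. Draw signs $w_j$ with $\mathrm E[w_j\mid\sigma]=\varepsilon\sigma_j$, and set $g(j)=w_j$.

Every proper subset of a group's signs $V_{ju}$ is uniform given $\sigma_j$. Hence
$$\mathrm E\Big[\prod_{u\in S}\chi_{ju}\ \Big|\ \sigma_j\Big]=2^{-r}(1+2^{-r}\sigma_j).$$
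It follows that $\mathrm E\theta=4^{-r}nR\varepsilon$ and $\operatorname{Var}\theta\le nR^2$.

Fix the seed, and let $M$ denote all the messages. We claim that
$$I(\sigma;M\mid\text{groups})\le4kR^{1/r}. \tag{5}$$

Within one group, after averaging over $\sigma$, the arrays $(V_u,T_u,X_u)$ of the different members are independent and have a fixed law. Under this law define
$$m_{ju}=\mathrm E[X_{ju}\mid M_u,T_{-j,u}],\qquad p_{ju}=\mathrm Em_{ju}^2,$$
where $-j$ means all labels except $j$. The number $p_{ju}$ depends only on the message function of $u$, and not on the groups.

Conditioning on $T_{ju}=0$ does not change the law of $(X_u,T_{-j,u})$, and a nonzero $T_{ju}$ determines $X_{ju}$. By (F2),
$$p_{ju}\le2I(X_{ju};M_u\mid T_{-j,u})=4I(X_{ju};M_u\mid T_u).$$
The entries of $X_u$ are independent given $T_u$. Therefore $\sum_jp_{ju}\le4I(X_u;M_u\mid T_u)\le4k$.

For a group $S$, the vector $\sigma_{-j}$ is independent of $(\sigma_j,M_S)$ given $T_{-j,S}$. Also $\sigma_j=\prod_{u\in S}V_{ju}$, so independence across members gives
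$$\mathrm E[\sigma_j\mid M_S,T_{-j,S}]=\prod_{u\in S}(m_{ju}/2).$$
Using (F2) again,
$$I(\sigma_j;M_S\mid\sigma_{-j})\le I(\sigma_j;M_S,T_{-j,S})\le\prod_{u\in S}p_{ju}.$$
The $\sigma_j$ are independent, and the messages of different groups are independent given $\sigma$. For fixed groups, therefore,
$$I(\sigma;M)\le\sum_jI(\sigma_j;M\mid\sigma_{-j})\le\sum_j\min\Big\{1,\sum_S\prod_{u\in S}p_{ju}\Big\}.$$

Let $\bar p_j$ be the average of $p_{ju}$ over all nodes. By Maclaurin's inequality, the product over a random group has mean at most $\bar p_j^{\,r}$. By concavity, the $j$th term has mean at most $\min\{1,R\bar p_j^{\,r}\}\le R^{1/r}\bar p_j$. Summing over $j$ proves (5).

Neither the law of $w$ nor that of $M$ depends on $\varepsilon$, and they are independent at $\varepsilon=0$. The divergence between the views at $\varepsilon$ and at $0$ is thus $I(w;M\mid\text{groups, seed})$. By (F1) and (5), it is at most $4\varepsilon^2kR^{1/r}$. Take $\varepsilon^2=1/(32kR^{1/r})$. For $n\ge C_rk\ell$, Lemma 3 gives a query with $\operatorname{err}\ge c_rn^2R^{2-1/r}/k$. Dividing by $2Rn^2/k$ proves (a).

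(b) In the same construction, multiply $X_{ju}$ by $w_j$ at the first node of each group, and take $g\equiv1$. Now $\mathrm E\theta=nR2^{-r}(1+2^{-r}\varepsilon)$. The messages of a sampling scheme on the new traffic are a function of its view in (a). The divergence bound and the conclusion are unchanged.

(c) Run the construction on the first $r-1$ members of each group. Give the last member $X_{ju}=w_j$, and take $g\equiv1$. Now $\mathrm E\theta=nR2^{-r}(1+2^{1-r}\varepsilon)$. The last members' messages are functions of $w$ and the seed. For the other messages, (5) holds with $r-1$ in place of $r$. Taking $\varepsilon^2=1/(32kR^{1/(r-1)})$ and applying Lemmas 3 and 4 completes the proof. ∎

## 5 Related Work

Our question and our streaming sampling procedure come from Zhao et al. [1], who build on CRS [2]. Trajectory sampling [7] has all routers sample the same hash range, whereas cSamp [8] uses routing information to assign them different ranges. Teams interpolate between these designs without that information. Work on universal sketches for a single stream [9, 10, 11] varies the statistic $g$. The costs studied here arise from the number of nodes.

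Inner products are usually sketched with a common projection [12] or a coordinated weighted sample [13, 14]. With their usual shared seed, these methods are fully coordinated, so Theorem 4 applies to them with any decoder. They are essentially optimal for other objectives, such as a single intersection [15] or the worst-case entrywise error of a Gram matrix [16]. Sampling also has advantages on sparse overlaps that our worst-case measure does not capture.

Rahmani, Yassaee and Aref [17] study a closely related model in which each party holds some coordinates of a random vector. They obtain nearly tight rates for estimating the entire covariance matrix in operator and Frobenius norm. Our bounds concern each individual weighting and the cost of not knowing it. Woodruff and Zhang [18] prove multiparty lower bounds for particular frequency moments, and their bounds allow interaction, which ours do not. We know of no earlier sketch that is near-optimal for every weighting.

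Different projections for different vectors have been used to estimate covariance in the ambient space [19] and to recover low-rank matrices [20]. Using part of the budget to find dominant directions resembles Hutch++ [21], although our pilot affects only the decoding. The quantities $\Phi_{uu}$ are ridge leverage scores [22].

The lower bounds borrow several ideas. The two-node case of Theorem 3 is essentially the correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [23]. From that work we also take the use of strong data processing, and of common randomness to shift a correlation. The conditioning on $T$ in Theorem 5 follows the conditional information method of [24], and the exponent $1-1/r$ is familiar from hidden hypermatching [25]. The telescoping in Lemma 5 is analogous to the bound for priority encoding transmission [26], which concerns exact recovery. Our lemma must also handle groups that learn only a little about each direction.

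## 6 Conclusions

We have quantified the cost of answering intersection queries that are unknown when the sketches are built, for worst-case mean squared error, unrestricted routes and sufficiently many flows. For a fixed statistic and $k\ge C\ell$, all pairwise weightings can be served at price $\Theta(\log\ell)$. Neither full coordination nor any pattern of data-independent sampling achieves this. If the statistic is also left open, the price is of order $\ell^{1-1/r}$, up to the length of a record.

We do not determine the pairwise price for a fixed statistic when $k$ is much smaller than $\ell$, or whether Theorem 5(c) is tight. It also remains open whether the logarithmic price can be reached with small working memory on raw packets for statistics such as flow counts and entropy.
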